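\documentclass[oneside,a4paper,12pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title[Perimeters and areas of random polygons]
{An Elementary Proof of the Limit Theorems for\\
Extremal Perimeters and Areas of Random Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $m\ge3$ and take $n$ independent uniform points on the unit circle.
Koroleva and Nikitin proved that the largest perimeter of a convex $m$-gon with
vertices among these points has, after normalization, a Weibull limit law, with
rate of convergence $O(n^{-1/(m-1)})$. Their proof and its later extensions rest
on Chen--Stein Poisson approximation.

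We give a short self-contained proof, with the same constant and rate. Poisson
approximation and the estimates for pairs of overlapping polygons are replaced by
a recursion in the sample size, as in the birthday problem. The constant comes
from the volume of a ball divided by that of a simplex. The proof also covers the
maximal area of inscribed $m$-gons and the minimal perimeter and area of
circumscribed ones. Finally, we show that for fixed $m$ the rate holds in the
Kolmogorov distance.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{$U$-statistics and $U$-max-statistics}

Consider i.i.d.\ random elements $\xi_1,\dots,\xi_n$ of a measurable space
$\mathfrak X$ and a symmetric measurable function $h$ of $m\le n$ variables, the
\emph{kernel}. The average of $h$ over all $m$-element subsamples is a
$U$-statistic \cite{Hal}, \cite{Hoe}. Lao and Mayer \cite{LM} introduced the name
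\emph{$U$-max-statistic} for the corresponding maximum,
$$
H_n=\max_{1\le i_1<\dots<i_m\le n}h(\xi_{i_1},\dots,\xi_{i_m}).
$$
The diameter of a sample is an example with $m=2$. For $m=3$ they proved the
following.

\begin{theoremA}[\cite{LM}]
Let $H_n$ be the largest perimeter of a triangle with vertices among $n$
independent uniform points of the unit circle. For fixed $t>0$,
$$
P\{n^3(3\sqrt3-H_n)\le t\}=1-e^{-2t/(9\pi)}+O(n^{-1/2}).
$$
\end{theoremA}

Koroleva and Nikitin \cite{KN} extended this to convex $m$-gons for every
$m\ge 3$. Their result is Theorem~\ref{t1} below, and their companion results on
areas and on circumscribed polygons are Theorems~\ref{t2}--\ref{t4}. Later work
treated non-uniform densities \cite{NP}, general smooth kernels on the circle
\cite{NS}, and points in the disc \cite{Sim}.

\subsection{Earlier proofs and the present one}

The proofs of Theorem~\ref{t1} known to us follow the scheme of \cite{LM}. The
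probability that a single polygon is nearly extremal is reduced to the volume of
an ellipsoid, which is found from the spectrum \cite{KN} or the determinant
\cite{NS} of a tridiagonal matrix. Next, for each $r=1,\dots,m-1$, one bounds the
probability that two polygons with $r$ common vertices are both nearly extremal.
These estimates are then inserted into the Chen--Stein bound for dissociated
indicators \cite[Theorem 2.N]{BHJ}, a quantitative form of the Poisson limit
theorem of Silverman and Brown \cite{SB}.

Here no Poisson approximation theorem is used, and no second or higher moment of
the number of nearly extremal polygons is estimated. We add the points one at a
time and ask when the first such polygon appears. One of its vertices confines all
the others to $m$ short arcs, so a single union bound shows that it is unlikely to
share a vertex with a second one. This leads to an approximate first-order linear
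recursion, whose solution is the required exponential (Lemma~\ref{rec}). The
matrices disappear as well, because we keep all $m$ arcs between the vertices as
coordinates, which turns the ellipsoid into a ball (Lemma~\ref{ball}). The whole
proof is contained in Section~\ref{per}.

Several ingredients are borrowed. The quadratic expansion at the regular polygon
and the localization of the vertices go back to \cite{LM} and \cite{KN}. The use
of Jensen's inequality in place of symmetrization, and the common treatment of the
four kernels, are in \cite{NS}. The uniform law of spacings on a simplex is
classical \cite{Pyke}. So is the decomposition by the time of first occurrence,
familiar from the birthday problem and from success runs \cite{Fel}. Adamaszek and
Adams \cite{AA} compared nearly regular subsets of a circular sample with a
generalized birthday problem in order to estimate the expected waiting time for
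such a subset.

Throughout, $m\ge3$ is fixed, $U_1,U_2,\dots$ are independent uniform points on
the unit circle, and $|x|$ is the Euclidean norm. For $b>0$ we put
$$
K(b)=m^{\frac32}\,(4\pi b)^{\frac{m-1}2}\,\Gamma\Bigl(\frac{m+1}2\Bigr).
$$

\section{Inscribed polygons}

\subsection{Perimeter of an inscribed polygon}\label{per}

\begin{theorem}\label{t1}
Let $\mathcal P_n^m$ be the largest perimeter of a convex $m$-gon with vertices
among $U_1,\dots,U_n$. For fixed $t>0$, as $n\to\infty$,
$$
P\Bigl\{n^{\frac{2m}{m-1}}\Bigl(2m\sin\frac\pi m-\mathcal P_n^m\Bigr)\le t\Bigr\}
=1-\exp\Bigl\{-\frac{t^{\frac{m-1}2}}{K_{1m}}\Bigr\}+O\bigl(n^{-\frac1{m-1}}\bigr),
$$
where
$K_{1m}=m^{\frac32}\bigl(\pi\sin\frac\pi m\bigr)^{\frac{m-1}2}\Gamma\bigl(\frac{m+1}2\bigr)$.
\end{theorem}

Any $m$ points cut the circle into $m$ arcs. Write their lengths, counterclockwise
from the first point, as $\frac{2\pi}m+x_1,\dots,\frac{2\pi}m+x_m$. Then $x$
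belongs to the simplex
$$
\Delta=\Bigl\{x\in\mathbb R^m:\ x_1+\dots+x_m=0,\ \ x_k\ge-\frac{2\pi}m
\text{ for all }k\Bigr\},
$$
and the perimeter of the polygon is $2m\sin\frac\pi m-D(x)$, where
$$
D(x)=2m\sin\frac\pi m-2\sum_{k=1}^m\sin\Bigl(\frac\pi m+\frac{x_k}2\Bigr).
$$
We need only two properties of this deficit:
\begin{gather}
D:\Delta\to[0,\infty]\ \text{ is continuous and vanishes only at }0,\label{D1}\\
D(x)=b|x|^2+O(|x|^3)\ \text{ as }x\to0,\ \text{ with }b>0.\label{D2}
\end{gather}
The first follows from Jensen's inequality, as the sine is strictly concave on
$[0,\pi]$. The second, with $b=\frac14\sin\frac\pi m$, is Taylor's formula; the
linear terms cancel because $\sum x_k=0$. Note that $K(b)=K_{1m}$.

\begin{lemma}\label{ball}
Let $D$ satisfy \eqref{D1} and \eqref{D2}. There is a constant $C_1$ such that,
for all $x\in\Delta$ and $s>0$,
\begin{equation}\label{loc}
D(x)\le s\quad\Longrightarrow\quad |x|\le C_1\sqrt s .
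\end{equation}
If $X\in\Delta$ corresponds to $U_1,\dots,U_m$, then, as $s\to0+$,
\begin{equation}\label{tail}
P\{D(X)\le s\}=\frac{m!}{K(b)}\,s^{\frac{m-1}2}\bigl(1+O(\sqrt s)\bigr).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{ball}]
The function $D(x)/|x|^2$, given the value $b$ at $0$, is positive and continuous
on the compact set $\Delta$. It is therefore bounded away from zero, which proves
\eqref{loc}.

The counterclockwise angles from $U_1$ to $U_2,\dots,U_m$ are independent and
uniform on $[0,2\pi]$. Their order statistics have constant density, and $X$ is
their image under an affine bijection. So $X$ is uniform on $\Delta$. Dropping the
last coordinate divides $(m-1)$-dimensional volumes by $\sqrt m$ and maps $\Delta$
onto a simplex of volume $(2\pi)^{m-1}/(m-1)!$. For small $s$ the set
$\{x\in\Delta: b|x|^2\le s\}$ is a full $(m-1)$-dimensional ball, whence
\begin{equation}\label{vol}
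P\{b|X|^2\le s\}
=\frac{(\pi s/b)^{\frac{m-1}2}}{\Gamma(\frac{m+1}2)}\cdot
\frac{(m-1)!}{\sqrt m\,(2\pi)^{m-1}}
=\frac{m!}{K(b)}\,s^{\frac{m-1}2}.
\end{equation}
If $D(x)\le s$ or $b|x|^2\le s$, then $|x|=O(\sqrt s)$, and so
$D(x)-b|x|^2=O(s^{3/2})$. Thus, for some $C_2$ and all small $s$,
$$
\{b|x|^2\le s-C_2s^{3/2}\}\subset\{D(x)\le s\}\subset\{b|x|^2\le s+C_2s^{3/2}\},
$$
and \eqref{tail} follows from \eqref{vol}.
\end{proof}

The second lemma concerns a general $U$-max-statistic, whose kernel may take the
value $-\infty$.

\begin{lemma}\label{rec}
Let $z\in\mathbb R$, $p=P\{h(\xi_1,\dots,\xi_m)\ge z\}$ and $\lambda=\binom nm p$.
Suppose that a measurable set $R\subset\mathfrak X^2$ and a number $\rho$ satisfy:
\begin{enumerate}
\item[(a)] if $h(y_1,\dots,y_m)\ge z$, then $(y_i,y_j)\in R$ for all $i\ne j$;
\item[(b)] $P\{(y,\xi_1)\in R\}\le\rho$ for every $y\in\mathfrak X$.
\end{enumerate}
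Then
$$
\bigl|P\{H_n<z\}-e^{-\lambda}\bigr|\le\lambda\Bigl(mn\rho+\frac{m^2\lambda}n\Bigr).
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{rec}]
Call a set $I$ of $m$ indices \emph{good} if $h(\xi_i:i\in I)\ge z$. Let $q_k$ be
the probability that $[k]=\{1,\dots,k\}$ has no good subset, so that $q_k=1$ for
$k<m$ and $q_n=P\{H_n<z\}$. Put $\eta=mn\rho$ and $a_k=\binom{k-1}{m-1}p$ for
$m\le k\le n$. Then $\sum a_k=\lambda$ and $a_k\le a_n=m\lambda/n$. We claim that
\begin{equation}\label{step}
a_k(q_{k-m}-\eta)\le q_{k-1}-q_k\le a_kq_{k-m},\qquad m\le k\le n .
\end{equation}

The middle term is the probability of the event $A$ that $[k]$ has a good subset
and $[k-1]$ has none. For each of the $\binom{k-1}{m-1}$ sets $I\subset[k]$ of
size $m$ that contain $k$, let
\begin{align*}
E_I&=\{I\text{ is good, and }[k]\setminus I\text{ has no good subset}\},\\
F_I&=\{I\text{ is the only good subset of }[k]\}.
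\end{align*}
The events $F_I$ are disjoint, and $\bigcup F_I\subset A\subset\bigcup E_I$. By
independence $P(E_I)=pq_{k-m}$, which gives the upper bound. On $E_I\setminus F_I$
some other good set meets $I$, so by (a) we have $(\xi_i,\xi_j)\in R$ for some
$i\in I$ and $j\in[k]\setminus I$. There are at most $mn$ such pairs. Conditioning
on the variables indexed by $I$ and using (b), we get
$P(E_I\setminus F_I)\le p\eta$. This gives the lower bound.

By \eqref{step}, the sequence $q_0,\dots,q_n$ decreases by at most $a_n$ at each
step, so $0\le q_{k-m}-q_{k-1}\le(m-1)a_n$. Insert this in \eqref{step} and use
$0\le e^{-a_k}-(1-a_k)\le a_ka_n$ to obtain
$$
|q_k-e^{-a_k}q_{k-1}|\le a_k(\eta+ma_n).
$$
Iterate from $q_{m-1}=1$. Since $e^{-a_k}\le1$, the errors at most add up, and
$|q_n-e^{-\lambda}|\le\lambda(\eta+ma_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $h$ be the perimeter, $M=2m\sin\frac\pi m$, $s=tn^{-\frac{2m}{m-1}}$ and
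$z=M-s$. Then $h\ge z$ means $D(x)\le s$. As $\sqrt s=O(1/n)$, formula
\eqref{tail} gives
$$
\lambda=\binom nmP\{D(X)\le s\}=\frac{t^{\frac{m-1}2}}{K(b)}\bigl(1+O(1/n)\bigr).
$$
The angle between two vertices is a sum of consecutive arcs. If $D(x)\le s$, then
by \eqref{loc} this angle is within $\varepsilon=mC_1\sqrt s$ of a multiple of
$2\pi/m$. Let $R$ be the set of all pairs of points of the circle with this
property. Given one point of a pair, the other lies in one of $m$ arcs of length
$2\varepsilon$. So (a) and (b) hold with $\rho=m\varepsilon/\pi$, and
$n\rho=O(n\sqrt s)=O(n^{-\frac1{m-1}})$. Lemma~\ref{rec} now yields
\begin{equation}\label{final}
P\bigl\{n^{\frac{2m}{m-1}}(M-H_n)\le t\bigr\}
=1-\exp\Bigl\{-\frac{t^{\frac{m-1}2}}{K(b)}\Bigr\}+O\bigl(n^{-\frac1{m-1}}\bigr),
\end{equation}
which is the assertion.
\end{proof}

\begin{rem}\label{gen}
The argument proves \eqref{final} for every symmetric kernel $h=M-D(x)$, where
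$M$ is a constant and $D$ satisfies \eqref{D1} and \eqref{D2}. For the next three
theorems it remains only to check these two properties.
\end{rem}

\subsection{Area of an inscribed polygon}

\begin{theorem}\label{t2}
Let $\mathcal A_n^m$ be the largest area of a convex $m$-gon with vertices among
$U_1,\dots,U_n$. For fixed $t>0$, as $n\to\infty$,
$$
P\Bigl\{n^{\frac{2m}{m-1}}\Bigl(\frac m2\sin\frac{2\pi}m-\mathcal A_n^m\Bigr)\le t\Bigr\}
=1-\exp\Bigl\{-\frac{t^{\frac{m-1}2}}{K_{2m}}\Bigr\}+O\bigl(n^{-\frac1{m-1}}\bigr),
$$
where
$K_{2m}=m^{\frac32}\bigl(\pi\sin\frac{2\pi}m\bigr)^{\frac{m-1}2}\Gamma\bigl(\frac{m+1}2\bigr)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t2}]
Write the area $\frac12\sum_k\sin(\frac{2\pi}m+x_k)$ as $M-D(x)$, with
$M=\frac m2\sin\frac{2\pi}m$. Taylor's formula gives \eqref{D2} with
$b=\frac14\sin\frac{2\pi}m$. If $x\neq0$ and no arc exceeds $\pi$, then $D(x)>0$
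by Jensen's inequality. If some arc exceeds $\pi$, the polygon lies in a
half-disc, so for $m\ge4$ its area is at most $\pi/2<2\le M$. For $m=3$ one of the
three sines is then nonpositive, and the area is at most $1<M$. Hence \eqref{D1}
holds, and Remark~\ref{gen} applies with $K(b)=K_{2m}$.
\end{proof}

\section{Circumscribed polygons}

The tangents at $m$ points of the circle bound a polygon containing the disc
exactly when all the arcs are shorter than $\pi$. Otherwise we take the perimeter
and the area to be $+\infty$.

\subsection{Perimeter of a circumscribed polygon}

\begin{theorem}\label{t3}
Let $\mathrm{peri}_n^m$ be the smallest perimeter of a circumscribed $m$-gon with
points of tangency among $U_1,\dots,U_n$. For fixed $t>0$, as $n\to\infty$,
$$
P\Bigl\{n^{\frac{2m}{m-1}}\Bigl(\mathrm{peri}_n^m-2m\tan\frac\pi m\Bigr)\le t\Bigr\}
=1-\exp\Bigl\{-\frac{t^{\frac{m-1}2}}{K_{3m}}\Bigr\}+O\bigl(n^{-\frac1{m-1}}\bigr),
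$$
where
$K_{3m}=m^{\frac32}\bigl(2\pi(1+\tan^2\frac\pi m)\tan\frac\pi m\bigr)^{\frac{m-1}2}
\Gamma\bigl(\frac{m+1}2\bigr)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t3}]
The perimeter is $\sum_kg(\frac{2\pi}m+x_k)$, where $g(\theta)=2\tan\frac\theta2$
for $\theta<\pi$ and $g(\theta)=\infty$ otherwise. The function
$g:[0,2\pi]\to[0,\infty]$ is continuous, and it is strictly convex on $[0,\pi)$.
So $D(x)=\sum_kg(\frac{2\pi}m+x_k)-2m\tan\frac\pi m$ satisfies \eqref{D1} and
\eqref{D2}, with
$$
b=\frac12\,g''\Bigl(\frac{2\pi}m\Bigr)=\frac12\Bigl(1+\tan^2\frac\pi m\Bigr)\tan\frac\pi m .
$$
Apply Remark~\ref{gen} to minus the perimeter, and note that $K(b)=K_{3m}$.
\end{proof}

\begin{rem}
The exponent above is the one reached at the end of the proof of Theorem~3 in the
arXiv version of \cite{KN}. The statement there has
$K_{3m}t^{(m-1)/2}/\Gamma(m+1)$ in its place, which is a misprint.
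\end{rem}

\subsection{Area of a circumscribed polygon}

\begin{theorem}\label{t4}
Let $\mathrm{area}_n^m$ be the smallest area of a circumscribed $m$-gon with
points of tangency among $U_1,\dots,U_n$. For fixed $t>0$, as $n\to\infty$,
$$
P\Bigl\{n^{\frac{2m}{m-1}}\Bigl(\mathrm{area}_n^m-m\tan\frac\pi m\Bigr)\le t\Bigr\}
=1-\exp\Bigl\{-\frac{t^{\frac{m-1}2}}{K_{4m}}\Bigr\}+O\bigl(n^{-\frac1{m-1}}\bigr),
$$
where $K_{4m}=2^{-\frac{m-1}2}K_{3m}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t4}]
As observed in \cite{KN}, the area is half the perimeter, so this is
Theorem~\ref{t3} with $2t$ in place of $t$.
\end{proof}

\section{Uniformity of the rate of convergence}

The rate in \cite{KN} is stated for each fixed $t$. A small change in the
recursion, not needed for the proofs above, removes this restriction.

\begin{theorem}\label{t5}
For fixed $m\ge3$, the error terms $O(n^{-\frac1{m-1}})$ in
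Theorems~\ref{t1}--\ref{t4} are uniform in $t\in(0,\infty)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t5}]
Return to the proof of Lemma~\ref{rec} and assume $\eta\le1$. On $E_I$ the set
$[k]\setminus(I\cup\{j\})$ has no good subset, and this last event is independent
of the variables indexed by $I\cup\{j\}$. The union bound therefore improves to
$$
P(E_I\setminus F_I)\le p\eta\,q_{k-m-1}\le p(\eta q_{k-1}+ma_n).
$$
Using this for the lower bound in \eqref{step}, and keeping the upper bound, we get
$$
e^{-a_k}q_{k-1}-ma_ka_n\le q_k\le e^{-(1-\eta)a_k}q_{k-1}+ma_ka_n .
$$
Iteration gives
\begin{equation}\label{two}
e^{-\lambda}-\frac{m^2\lambda^2}n\le q_n\le e^{-(1-\eta)\lambda}+\frac{m^2\lambda^2}n .
\end{equation}

In the setting of \eqref{final} put $\mu=t^{\frac{m-1}2}/K(b)$. Uniformly for
$\mu\le\log n$ we have $\sqrt s=O(1/n)$, $\lambda=\mu(1+O(1/n))$ and
$\eta=O\bigl((\mu/n)^{\frac1{m-1}}\bigr)=o(1)$. For large $n$ both $\lambda$ and
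$(1-\eta)\lambda$ exceed $\mu/2$, so \eqref{two} and the mean value theorem give
$$
|q_n-e^{-\mu}|
=O\Bigl(\mu e^{-\mu/2}\Bigl(\eta+\frac1n\Bigr)+\frac{\log^2n}n\Bigr)
=O\bigl(n^{-\frac1{m-1}}\bigr).
$$
For $\mu>\log n$, neither $q_n$ nor $e^{-\mu}$ exceeds its value at $\mu=\log n$,
and both these values are $O(n^{-\frac1{m-1}})$.
\end{proof}

\end{document}
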